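# No Two Alike: Interactive Recommendation for Arbitrary Models of Taste

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ *players* wants to learn his grades for $m$ *objects*. A player can discover one of his own grades by a *probe*, and all results are posted on a public *billboard*. Alon, Awerbuch, Azar and Patt-Shamir showed that polylogarithmically many probes suffice for the members of a large community with nearly identical tastes. We determine which other kinds of structure can be exploited.

A *model of taste* is an arbitrary function $f(u,x)$ of a hidden $\ell$-bit label $u$ of the player and a hidden $\ell$-bit label $x$ of the object. We show that its cost is governed by its *star number* $s$, which for binary grades is essentially the size of its largest identity submatrix. For $m=n$, if every player is within Hamming distance $D$ of a matrix generated by the model, then $s^2\ell^2\,\mathrm{poly}(\log n,1/\varepsilon)$ probes per player give all but $\varepsilon n$ players at most $(1+\varepsilon)D$ errors. Conversely, every model requires $\Omega(\min(s,n))$ probes per player, even for $D=0$. Players who do not follow the model are harmless if cost is measured in expectation, but can force polynomial cost if it is measured in the worst case. The main tool is a container lemma for the errors of an approximate solution.

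## 1 Introduction

Two people may disagree about half of all books and still be useful to each other. Suppose, for instance, that readers differ only in how demanding they are, and books only in how good they are. The preference matrix is then a staircase whose rows and columns have been shuffled. It is a very simple matrix, yet it has full rank, and any large set of its rows has large diameter. Neither of the two standard explanations for the success of recommendation systems, low rank and communities of similar users, applies to it.

Alon, Awerbuch, Azar and Patt-Shamir [1] set a demanding standard for such systems. Every user should try only a few objects. The preferences may be adversarial. The error should be proportional to the deviation of the preferences from the structure being exploited, however small that deviation is. They met this standard when the structure is a community. In this paper we ask for which structures it can be met. We allow any rule that computes a grade from a short description of the user and a short description of the object. There are two situations to consider.

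**Warm start.** The descriptions of the objects are known, and a user has to find only his own grades. This is active learning. For binary grades its worst-case cost is governed by the star number of Hanneke and Yang [12].

**Cold start.** No description is known on either side. Users can be understood only by means of objects, and objects only by means of users. This is the situation in [1], and the one we study.

We show that the same parameter governs both. Up to factors polynomial in the description length and in $\log n$, the cold start costs at most the square of the warm start.

### 1.1 Problem Statement and Results

**Statement of the problem.** There is a set $P$ of $n$ players, a set $O$ of $m$ objects, and a set $\Sigma$ of grades. The entry $v(p,j)$ of the preference matrix can be probed only by player $p$. Players report their results truthfully and share public random bits. Only probes are charged. For a matrix $z$, let $\mathrm{err}_p(z)$ be the number of objects $j$ with $z(p,j)\ne v(p,j)$.

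**Definition 1.1 (Problem *Fit_Model*)**

- ***Input:*** *A known model $f:U\times X\to\Sigma$ with $|U|,|X|\le 2^\ell$, and an arbitrary unknown matrix $v\in\Sigma^{P\times O}$.*
- ***Output:*** *A matrix $w$, whose row $p$ is the estimate of player $p$.*
- ***Goal:*** *Make $\mathrm{err}_p(w)$ nearly as small as $\mathrm{err}_p(M)$, for every $f$-matrix $M$. An $f$-matrix is a matrix of the form $M(p,j)=f(u_p,x_j)$, with labels $u_p\in U$ and $x_j\in X$.*

**Definition 1.2** *Labels $u_1,\dots,u_k$ and $x_1,\dots,x_k$ form a* row star *if there are grades $\sigma_1,\dots,\sigma_k$ such that $f(u_i,x_j)=\sigma_j$ exactly when $i\ne j$. They form a* column star *if the same holds with $\sigma_i$ in place of $\sigma_j$. The* star number *$s$ of $f$ is the largest size $k$ of a star of either kind.*

For binary grades, $s$ is within a factor of two of the size of the largest identity matrix or complemented identity matrix in the table of $f$.

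**Evaluating the algorithms.** When an $f$-matrix $M$ is fixed, we write $D_p=\mathrm{err}_p(M)$ and $\bar D=\frac1n\sum_pD_p$. Throughout, $0<\varepsilon\le1$ and

$$t=s^2\ell^2\left\lceil \frac mn\right\rceil\left(\frac{\log (nm)}{\varepsilon}\right)^{O(1)} .$$

**Theorem 1.1 (Main result)** *For every model there is an algorithm in which each player makes at most $t$ probes, and which has the following property for every $v$. With probability at least $1-(nm)^{-10}$, for every $f$-matrix $M$, all but $\varepsilon n$ players satisfy*

$$\mathrm{err}_p(w)\le D_p+\varepsilon\bar D .$$

Thus if all players are within distance $D$ of $M$, the error is at most $(1+\varepsilon)D$. The algorithm need not know $D$, and for $D=0$ the recovery is exact. Some exceptional players are unavoidable, since a matrix with a single nonzero entry has rank one. The dependence on $s$ is necessary for each individual model.

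**Theorem 1.2** *Let $f$ be any model, $m=n$, and $k=\min(s,n)\ge3$. Suppose that an algorithm makes at most $nk/1000$ probes in total, in expectation, on every $f$-matrix. Then on some $f$-matrix, the expected number of players with an incorrect output is at least $n/6$.*

Together these give a characterization. *For $m=n$, a model with labels of polylogarithmic length can be reconstructed with polylogarithmically many probes per player if and only if its star number is polylogarithmic.* Here are some examples.

- **Rank $r$ over any finite field.** Here $f(u,x)=\langle u,x\rangle$. A star is an invertible diagonal matrix plus a matrix of rank at most one, so $s\le r+1$. The same holds for integer vectors of bounded bit length. No incoherence is needed, and the deviating entries may have arbitrary values.
- **Monotone models.** If $f$ is monotone in each of two ordered labels, as in the staircase, then $s\le2$: of three ordered labels, the middle one cannot be the odd one out. If players have $r$ traits and each object tests one of them in this way, then $s\le 2r$.
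- **Genre trees.** Let $f(u,x)$ be the length of the common prefix of two binary strings. The sets $\{u:f(u,x)=\sigma\}$ are nested or disjoint, so $s\le2$.
- **Signs of rank-three matrices.** The sign of $\frac12-(u-x)^2$ gives an identity matrix. So thresholding a low-rank model can raise the cost to $\Omega(n)$.

An *outsider*, meaning a player far from the model, harms the others in Theorem 1.1 through $\bar D$. In [1] outsiders do no harm. This feature extends to all models if cost is measured in expectation, but not if it is measured in the worst case.

**Theorem 1.3** *For every model there is an algorithm in which each player makes at most $t$ probes in expectation, and which has the following property for every $v$. With probability at least $1-(nm)^{-10}$, for every $f$-matrix $M$, all but $\varepsilon n$ players satisfy $\mathrm{err}_p(w)\le(1+\varepsilon)D_p$.*

**Theorem 1.4** *For infinitely many $n=m$ there is a binary model with $\ell=O(\log^2n)$ and $s=O(\log^6n)$ that has the following property. For every algorithm that never makes more than $n^{1/20}$ probes per player, there are $v$ and an $f$-matrix $M$ such that, in expectation, at least $n/7$ players have $D_p=0$ and an incorrect output.*

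These results concern probes only. Our algorithms use exhaustive search between probes, and we have not tried to reduce the large exponent in $t$.

**Our techniques and paper organization.** Random probes easily give an estimate with a small fraction of errors. The difficulty is to find the errors that remain. If $m=n$ and there is one error per row, all the players together see only polylogarithmically many of them, while the labels contain $2\ell n$ unknown bits.

The key is Lemma 4.1. Suppose that the errors have been confined to $d$ suspect entries per column. Roughly speaking, the lemma confines most of them to a much smaller set, which is described by only about $n/d$ labels. Random probes of the suspect entries expose about $n/d$ errors, which is just enough to learn such a set. So $d$ can be halved at a cost that does not depend on $d$. We repeat this until the errors are dense enough to be corrected by random sampling.

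Section 2 discusses earlier work and Section 3 gives the outline. Section 4 locates the errors and Section 5 repairs them. Section 6 proves Theorem 1.3, and Section 7 proves the lower bounds.

## 2 Related work

**Interactive model.** The model originates with Drineas, Kerenidis and Raghavan [9], and communities of identical players were treated by Awerbuch et al. [3]. For a community of $\alpha n$ players and diameter $D$, Alon et al. [1] obtain error $O(D/\alpha)$ with $O(\lceil m/n\rceil\alpha^{-2}\log^{7/2}n)$ probes. Later work reduced the cost and allowed some dishonest players [10, 17]. For communities, these algorithms guarantee more than ours do: they serve every member, at a small worst-case cost, regardless of outsiders. Theorem 1.4 shows that this combination does not extend to general models. On the $n\times n$ staircase, a community guarantee at polylogarithmic cost allows $n/\mathrm{polylog}\,n$ errors per player, while Theorem 1.1 gives none to almost all players.

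Several particular families can be recovered from a nearly linear total number of adaptive probes. They include low-rank matrices that are incoherent on one side [15], ultrametric matrices [19], and staircases, which are closely related to matching nuts and bolts [2]. Mande, Sanyal and Zamaraev [16] study the contrast between staircases and permutation matrices, which need quadratically many probes. Each of these algorithms uses the particular structure of its family. We know of no earlier result for general models in which the error is proportional to the distance from the model.

**Active learning.** The warm start for recommendations was studied by Dasgupta, Lee and Long [8]. Probing where the surviving hypotheses disagree goes back to Cohn, Atlas and Ladner [7]. The star number is due to Hanneke and Yang [12]; see also [11]. We do not require the center of a star to be in the class, which changes the value by at most one. Lemma 3.2 is a form of their bound on disagreement regions. Applying their theory directly to the class of all $f$-matrices gives nothing, since that class has star number $nm$ already for rank one.

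**Non-interactive model.** From random entries, counting arguments [20] and spectral methods [6] handle broad classes of models, but with additive error. For low rank, Kelner et al. [13] complete most rows and columns without incoherence, with a guarantee in the Frobenius norm.

We borrow the language of fingerprints and containers from the enumeration of independent sets [14, 4, 18], although we use none of those theorems. Learning a set with a short description from few examples is Occam's razor [5].

## 3 The High-Level Algorithm and Basic Building Blocks

**Conventions and notation.** We assume that $n,m\ge2$ and that $s,\ell$ are positive integers. Logarithms are binary, and $a_+=\max(a,0)$. For a sufficiently large absolute constant $c$, set

$$L=\lceil\log(nm)\rceil+2,\qquad \eta=\frac1{\lceil cL^3/\varepsilon^2\rceil},\qquad \beta=\frac{\eta^{10}}{s^2},\qquad N=\frac{s^2\ell^2(n+m)}{\eta^{14}} .$$

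In Sections 3–6, constants in $O(\cdot)$ do not depend on $c$, and "w.h.p." means with probability $1-2^{-\Omega(1/\eta)}$. We use $n\cdot L^{O(1)}$ such events, so they all hold with probability at least $1-(nm)^{-10}$. None of them refers to a particular $f$-matrix. This is why our guarantees hold for all $M$ at once.

For a set $A$ of entries, $A_j=\{p:(p,j)\in A\}$ is its $j$th column. An *error* of a matrix is an entry on which it differs from $v$. The algorithm may *retire* a player, after which he makes no probes and is promised nothing. The other players are *active*.

**The main algorithm.** The algorithm maintains a public estimate $y$. LOCATE finds a set $F$ that holds most of the avoidable errors of $y$ and is not much larger than the set of all errors. REPAIR then corrects $y$ on $F$.

> (1) Declare all players active. Let $y$ be an arbitrary matrix.
>
> (2) Repeat the following *phase* $L$ times: $F\leftarrow$ LOCATE$(y)$; $y\leftarrow$ REPAIR$(y,F)$.
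>
> (3) Output $w=y$.

*Figure 1: The main algorithm.*

### 3.1 Estimating many sets at once

Given $k$ independent uniform points of a finite set $\Omega$, and $A\subseteq\Omega$, let $\mathrm{est}(A)$ be $|\Omega|/k$ times the number of these points that fall in $A$.

**Lemma 3.1** *Fix a family of at most $2^H$ subsets of $\Omega$, where $H\ge1/\eta$, and let $0<\theta\le1$. With probability at least $1-2^{-H}$, every set $A$ in the family satisfies*

$$\big|\mathrm{est}(A)-|A|\big|\le\theta|A|+\frac{6H|\Omega|}{\theta k}.$$

**Proof:** By Bernstein's inequality, a binomial variable of mean $\mu$ deviates from its mean by $a$ with probability at most $2\exp(-a^2/(2\mu+2a/3))$. For $a=\theta\mu+6H/\theta$ the denominator is at most $3a/\theta$, so this probability is at most $2e^{-2H}$. Now take a union bound. ∎

We call the last term in the lemma the *additive error*.

### 3.2 Unions of disagreement sets

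**Lemma 3.2** *Let $(x_i,\sigma_i)_{i\in I}$ be a finite family in $X\times\Sigma$, and let $Q(u)=\{i:f(u,x_i)\ne\sigma_i\}$. For every $b\ge0$, the union of all the sets $Q(u)$ of size at most $b$ has size at most $sb$. The same holds with the roles of $U$ and $X$ exchanged.*

**Proof:** Among these sets, take a minimal collection $Q(u_1),\dots,Q(u_k)$ with the same union. By minimality, each $Q(u_a)$ has an element $i_a$ that lies in none of the others. Then $u_1,\dots,u_k$ and $x_{i_1},\dots,x_{i_k}$ form a row star, so $k\le s$. With the roles exchanged we get a column star. ∎

## 4 Algorithm LOCATE

LOCATE maintains a set $G$ of suspect entries. It proceeds in *levels* $d=2^{\lceil\log n\rceil},\dots,2,1$. At level $d$, every column of $G$ has at most $d$ entries. The parameters of the level are

$$\kappa=\frac{\eta^2d}{2s},\qquad \tau=\frac{\eta^4d}{s^2n},\qquad K=\left\lceil\frac{\ell}{\eta^2\tau}\right\rceil,\qquad k_1=\left\lceil\frac{\ell^2}{\eta^8\tau}\right\rceil,\qquad k_2=\left\lceil\frac1{\eta^5\tau}\right\rceil .$$

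Note that $\tau<1$, since $d\le2n$. We first construct the sets to which $G$ may shrink.

### 4.1 Containers

Fix $y$, $G$ and $d$. Say that a pair of labels $(u,x)$ *conflicts at* $(p,j)$ if $(p,j)\in G$ and $f(u,x)\ne y(p,j)$.

A *fingerprint* is any sequence $\phi=((j_1,\xi_1),\dots,(j_K,\xi_K))$ in $O\times X$. It should be read as a guess of the labels of $K$ objects. It defines the following sets:

$$\begin{aligned}
U_p&=\{u\in U:\ (u,\xi_i)\text{ conflicts at }(p,j_i)\text{ for at most }2\tau K\text{ indices }i\},\\
Z_j(x)&=\{p\in P:\ (u,x)\text{ conflicts at }(p,j)\text{ for some }u\in U_p\},\\
\Gamma_j&=\bigcup\{Z_j(x):\ x\in X,\ |Z_j(x)|\le\kappa\}.
\end{aligned}$$

Thus $U_p$ consists of the plausible labels of player $p$, and $Z_j(x)$ consists of the players on whom $y$ might be wrong if object $j$ had label $x$. The *container* $\Gamma(\phi)\subseteq G$ is the set of entries with columns $\Gamma_j$. It can be computed without any probes.

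**Lemma 4.1 (Container lemma)**

*(a) Every column of every container has at most $\eta^2d/2$ entries.*

*(b) Let $M$ be an $f$-matrix and $C$ a nonempty set of objects. Call $p$* light for $C$ *if $M$ and $y$ differ on at most $\tau|C|$ entries of $G\cap(\{p\}\times C)$. Then there is a container with the following property. For all but $\eta|C|$ of the objects $j\in C$, it contains every $(p,j)\in G$ such that $p$ is light for $C$ and $M(p,j)\ne y(p,j)$.*

**Proof:** (a) Fix $j$. For each $p\in\Gamma_j$, choose $x^p$ with $p\in Z_j(x^p)$ and $|Z_j(x^p)|\le\kappa$. Then choose $u^p\in U_p$ such that $(u^p,x^p)$ conflicts at $(p,j)$. Every player in $\Gamma_j$ now has a single label, so we may define

$$Q(x)=\{p\in\Gamma_j:\ f(u^p,x)\ne y(p,j)\}.$$

We have $Q(x)\subseteq Z_j(x)$ for every $x$. So each $p\in\Gamma_j$ lies in a set $Q(x^p)$ of size at most $\kappa$. Lemma 3.2, with the roles exchanged, gives $|\Gamma_j|\le s\kappa=\eta^2d/2$.

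(b) Write $M(p,j)=f(u_p,x_j)$, and let

$$Q_p(u)=\{j\in C:\ (u,x_j)\text{ conflicts at }(p,j)\}.$$

Choose $j_1,\dots,j_K$ independently and uniformly from $C$, and put $\xi_i=x_{j_i}$. Then $u\in U_p$ exactly when $\mathrm{est}(Q_p(u))\le2\tau|C|$.

Apply Lemma 3.1 to the at most $n2^\ell$ sets $Q_p(u)$, with $H=\ell/\eta$ and $\theta=1/4$. The additive error is at most $24\eta\tau|C|\le\tau|C|/2$. Hence there is a fingerprint such that, for all $p$ and $u$,

$$|Q_p(u)|\le\tau|C|\ \Longrightarrow\ u\in U_p\ \Longrightarrow\ |Q_p(u)|\le4\tau|C|. \tag{1}$$

We count the pairs $(p,j)$ with $j\in C$ and $p\in Z_j(x_j)$. For a fixed $p$, the objects $j$ in these pairs form the set $\bigcup_{u\in U_p}Q_p(u)$. By (1) and Lemma 3.2, this set has size at most $4s\tau|C|$. Therefore

$$\sum_{j\in C}|Z_j(x_j)|\le4s\tau n|C|=8\eta^2\kappa|C|\le\eta\kappa|C| .$$

So all but $\eta|C|$ objects $j\in C$ have $|Z_j(x_j)|\le\kappa$, and for them $Z_j(x_j)\subseteq\Gamma_j$.

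Finally, a light player has $u_p\in U_p$ by (1). He therefore belongs to $Z_j(x_j)$ whenever $(p,j)\in G$ and $M(p,j)\ne y(p,j)$. ∎

### 4.2 Finding the containers

Let $T$ denote the set of errors of $y$ in the current $G$. The algorithm sees $T$ only through probes. A *draw* chooses $(j,i)\in O\times\{1,\dots,d\}$ uniformly. If column $j$ of $G$ has an $i$th entry, its owner probes it. The draw is a *hit* if that entry is in $T$. When a player retires, his entries are deleted from $G$.

The algorithm appears in Figure 2. Step 2 sets aside the columns in which errors are already dense. Step 4 learns containers from a sample of errors. Step 5 removes the few players who hold too large a share of the errors, since Lemma 4.1 does not help them.

> Let $G$ be the set of all entries of active players, and let $F=\emptyset$. For $d=2^{\lceil\log n\rceil},\dots,2,1$ do:
>
> (1) Retire every player with more than $md/(\eta n)$ entries in $G$.
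>
> (2) Make $N$ draws. For each $j$ with $\mathrm{est}(T_j)\ge2\beta d$, move column $j$ of $G$ into $F$.
>
> (3) Make $N$ fresh draws. If there are fewer than $k_1$ hits, return $F$. Otherwise let $e_1,\dots,e_{k_1}$ be the first $k_1$ hits.
>
> (4) Choose $\eta^{-2}$ containers in turn, each covering as many as possible of the $e_i$ not yet covered (counted with multiplicity). Let $G'$ be their union.
>
> (5) Let $J$ be the set of columns of $e_1,\dots,e_{k_2}$. Retire every player with more than $k_2d/(\eta n)$ entries of $G$ in these columns. The others probe all their entries of $G$ in these columns, and whoever finds an error retires.
>
> (6) $G\leftarrow G\cap G'$.
>
> After the last level, return $F$.

*Figure 2: Algorithm LOCATE$(y)$.*

By Lemma 4.1(a), every column of $G'$ has at most $d/2$ entries. So the bound on the columns is maintained, and $G$ is empty after the last level.

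### 4.3 Analysis of LOCATE

Fix an $f$-matrix $M$. An entry of $T$ is *lost* at a level if $M$ agrees with $v$ on it, its owner remains active, and it is discarded by Step 6 or by the return in Step 3.

**Lemma 4.2** *W.h.p., the following hold at a given level.*

*(a) At most $10\eta n$ players retire.*

*(b) Every column moved into $F$ contains at least $\beta d$ entries of $T$.*

*(c) For every $f$-matrix $M$, the lost entries can be split into two sets. The first has size at most $4\eta|T|+\eta n$, where $T$ is taken at Step 3. The second has at most $\eta D_p$ entries in each row $p$.*

**Proof:** Apply Lemma 3.1 to Step 2, with $H=1/\eta$ and $\theta=1/4$. The additive error is $24md/(\eta N)\le\beta d/2$. This proves (b), and shows that every column that remains has $|T_j|\le4\beta d$.

Since $|G|\le md$, Step 1 retires at most $\eta n$ players. The first rule of Step 5 likewise retires at most $\eta n$. The second rule retires at most $4\beta d\,k_2\le8\eta n$. This proves (a).

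For (c), let $G$ and $T$ have their values at Step 3. If $|T|\ge\eta n$, the expected number of hits is at least

$$\frac{\eta nN}{md}\ge\frac{\ell^2}{\eta^9\tau}\ge\frac{k_1}{2\eta}, \tag{2}$$

so w.h.p. there are at least $k_1$ hits. A return in Step 3 therefore loses at most $\eta n$ entries. Suppose now that the algorithm continues. Conditioned on this, the $e_i$ are independent and uniform in $T$. We need two facts about them.

*First, w.h.p. every container $\Gamma$ satisfies*

$$|(T\cap\Gamma)\setminus G'|\le4\eta^2|T|. \tag{3}$$

Indeed, each greedy choice newly covers at least as many $e_i$ as lie in $\Gamma\setminus G'$. So at most $\eta^2k_1$ of them lie there, and the estimate of the set in (3) is at most $\eta^2|T|$. This set is determined by $\eta^{-2}+1$ fingerprints. It therefore belongs to a family, fixed before Step 3, of size at most

$$(m2^\ell)^{K(\eta^{-2}+1)}\le2^H,\qquad\text{where } H=\frac{4\ell^2}{\eta^5\tau}.$$

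Lemma 3.1 with $\Omega=T$ and $\theta=1/2$ has additive error at most $48\eta^3|T|\le\eta^2|T|$, and (3) follows.

*Second, let $\nu(j)=|T_j|/|T|$. W.h.p. every player $p$ who survives Step 5 satisfies*

$$\nu(\{j:(p,j)\in T\})\le\eta^3\tau/4. \tag{4}$$

Indeed, the columns of the $e_i$ are independent samples from $\nu$. A player who violates (4) has no entry of $T$ in the columns $J$ with probability at most $\exp(-k_2\eta^3\tau/4)\le\exp(-1/(4\eta^2))$.

The rest of the proof is deterministic. Divide the nonempty columns of $T$ into at most $L$ classes according to $\lfloor\log|T_j|\rfloor$. Call a class *large* if it holds at least $\eta^2|T|$ entries of $T$. For each large class $C$, take the container $\Gamma^C$ given by Lemma 4.1(b). On a lost entry we have $M=v\ne y$. So every lost entry is of one of four kinds.

1. *Its class is not large.* There are at most $L\eta^2|T|\le\eta|T|$ such entries.
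2. *Its class $C$ is large, and it lies in $\Gamma^C$.* By (3) there are at most $4L\eta^2|T|\le\eta|T|$ such entries.
3. *It lies in one of the at most $\eta|C|$ exceptional columns of a large class $C$.* Within a class, the sizes $|T_j|$ differ by at most a factor of two. So there are at most $2\eta|T|$ such entries.
4. *Its class $C$ is large, and its owner $p$ is not light for $C$.*

Consider the last kind. Every $j\in C$ has $\nu(j)\ge\eta^2/(2|C|)$. By (4), $p$ has at most $\eta\tau|C|/2$ entries of $T$ in the columns $C$. On the other hand, $M$ differs from $y$ on more than $\tau|C|$ of his entries of $G$ in these columns. At least $\tau|C|/2$ of those lie outside $T$, where $y=v$, and so they are errors of $M$. Thus, within $C$, the number of entries that $p$ loses is at most $\eta$ times the number of errors of $M$ in his row. Summing over the classes gives at most $\eta D_p$. ∎

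We collect the properties of LOCATE in the following theorem. For an $f$-matrix $M$, let $\mathrm{lost}_p$ be the number of entries of row $p$ outside the returned set $F$ on which $y\ne v=M$.

**Theorem 4.3** *Let $E$ be the number of errors of $y$ in active rows when LOCATE starts. W.h.p., $O(\eta Ln)$ players retire, $|F|\le E/\beta$, and for every $f$-matrix $M$,*

$$\sum_{p\text{ active}}(\mathrm{lost}_p-\eta LD_p)_+=O(\eta L)(E+n).$$

**Proof:** There are at most $L$ levels, and $|T|\le E$ at each of them. Sum Lemma 4.2(a) and (c) over the levels. By (b), at least a $\beta$ fraction of every column of $F$ consists of errors counted in $E$. ∎

## 5 Algorithm REPAIR

Errors are dense in $F$, so a uniform sample of $F$ suffices to fit the model there. A single best-fitting matrix might help some players at the expense of others. REPAIR therefore tries several matrices and lets each player keep the best one for him.

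Let $\lambda_p(z)$ be the number of errors of $z$ in row $p$ of $F$. Let $\hat\lambda_p(z)$ be its estimate from the sample of Step 2.

> (1) If $F=\emptyset$, return $y$. Retire every player with more than $|F|/(\eta n)$ entries in $F$. (The set $F$ is not changed.)
>
> (2) Choose $N$ entries of $F$ independently and uniformly. Those owned by active players are probed.
>
> (3) Let $z=y$. Repeat $1/\eta$ times: choose an $f$-matrix $M'$ that maximizes the *gain* $\sum_{p\text{ active}}(\hat\lambda_p(z)-\hat\lambda_p(M'))_+$. For each active $p$ with $\hat\lambda_p(M')<\hat\lambda_p(z)$, copy $M'$ into $z$ on row $p$ of $F$.
>
> (4) Return $z$.

*Figure 3: Algorithm REPAIR$(y,F)$.*

### 5.1 Analysis of REPAIR

**Lemma 5.1** *Suppose that at Step 2, $\sum_{p\text{ active}}\lambda_p(y)\le B$ and $|F|\le LB/\beta$. Then w.h.p., for every $f$-matrix $M$, the output $z$ satisfies*

$$\sum_{p\text{ active}}(\lambda_p(z)-\lambda_p(M))_+\le8\eta B.$$

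**Proof:** Consider all sets of the following form. Choose $1/\eta$ $f$-matrices. In each active row of $F$, take the errors of one of these matrices, or the errors of $y$, or nothing. There are at most $2^H$ such sets, where $H=2\ell(n+m)/\eta$. By Lemma 3.1 with $\theta=\eta$, w.h.p. each such set $A$ satisfies

$$\big|\mathrm{est}(A)-|A|\big|\le\eta|A|+12L\eta^2B\le\eta|A|+\eta B. \tag{5}$$

The sum $\sum_{p\text{ active}}\hat\lambda_p(z)$ is initially at most $(1+2\eta)B$, and each iteration reduces it by the gain. The gain of a fixed $M$ never increases. Hence at the end every $M$ has gain at most $2\eta B$. Also, (5) gives $\sum_{p\text{ active}}\lambda_p(z)\le2B$.

Let $S$ be the set of active players with $\lambda_p(z)>\lambda_p(M)$. In the rows $S$ of $F$, each of $z$ and $M$ has at most $2B$ errors. By (5), each of these two numbers is estimated to within $3\eta B$. The difference of the estimates is at most the gain of $M$. So the true difference is at most $8\eta B$. ∎

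### 5.2 Analysis of the main algorithm

**Proof of Theorem 1.1:** In total, $O(\eta L^2n)\le\varepsilon n/2$ players retire. Fix an $f$-matrix $M$, and let

$$\Phi=\sum_{p\text{ active}}\big(\mathrm{err}_p(y)-(1+\eta L)D_p\big)_+ .$$

At the start of a phase, $E\le\Phi+2n\bar D$. The new estimate $z$ equals $y$ outside $F$. Each error there is either an error of $M$ or is counted in $\mathrm{lost}_p$. So every active player satisfies

$$\mathrm{err}_p(z)\le D_p+\mathrm{lost}_p+(\lambda_p(z)-\lambda_p(M))_+ . \tag{6}$$

By Theorem 4.3, and Lemma 5.1 with $B=E$, the new value of $\Phi$ is at most $\gamma(\Phi+2n\bar D+n)$, where $\gamma=O(\eta L)\le1/2$. Initially $\Phi\le nm$, and $\gamma^Lnm\le\gamma$. After $L$ phases, therefore, $\Phi=O(\eta L)\,n(\bar D+1)$. It follows that

$$\sum_{p\text{ active}}(\mathrm{err}_p(w)-D_p)_+\le\Phi+\eta Ln\bar D\le\frac{\varepsilon^2}{4}\,n(\bar D+1).$$

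Hence all but $\varepsilon n/2$ active players have $\mathrm{err}_p(w)-D_p\le\varepsilon(\bar D+1)/2$. If $\bar D\ge1$, the right side is at most $\varepsilon\bar D$. If $\bar D<1$, it is less than $1$, so the left side, being an integer, is at most $0$.

It remains to bound the cost. There are $O(L^2)$ batches of $N$ random probes. By Step 1 of the two procedures, a player expects at most $N/(\eta n)$ probes in a batch, and w.h.p. he makes at most twice that many. Each execution of Step 5 costs him at most $k_2d/(\eta n)\le2s^2/\eta^{10}$ probes. His total is thus at most $s^2\ell^2(1+m/n)\eta^{-16}$. Aborting when this bound would be exceeded makes it unconditional. ∎

## 6 Coping with outsiders

Outsiders do harm because their errors dominate the sample in LOCATE. If a few random players may probe many entries, we can sample only among the players who have few errors.

### 6.1 A phase with an error threshold

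Given $y$ and a threshold $h\ge1$, let $P_h=\{p:\mathrm{err}_p(y)\le h\}$. Declare all players active, and run LOCATE and REPAIR with the following changes. Call the result $y^h$.

- At each level, let $G^0$ be the value of $G$ after Step 1. A player is *eligible* if he has at most $h$ errors in $G^0$. The set $T$ now consists only of the errors in $G$ of eligible players.
- A draw chooses a uniformly random player, who probes his whole row of $G^0$. This reveals his row of $T$. If that row has $a$ entries, then with probability $a/h$ a uniformly chosen one of them is declared a hit. Steps 2 and 3 each make $N_d=\lceil Nn/(md)\rceil$ draws. Step 2 estimates $T_j$ as a subset of $P$.
- Between Steps 1 and 2 of REPAIR, take an additional sample as in Step 2. Retire every player for whom the resulting estimate of $\lambda_p(y)$ exceeds $2h$.

**Lemma 6.1** *W.h.p., for every $f$-matrix $M$, all but $O(\eta Ln/\varepsilon)$ members of $P_h$ satisfy*

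$$\mathrm{err}_p(y^h)\le(1+\eta L)D_p+\varepsilon h/20.$$

*Each player makes $O(LN/(\eta n))$ probes in expectation.*

**Proof:** We check each use of the draws in the proof of Lemma 4.2. In Step 2, the additive error is $24n/(\eta N_d)\le24md/(\eta N)$, as before. In Step 3, a draw yields any given entry of $T$ with probability $1/(hn)$, so the hits are again independent and uniform. If $|T|\ge\eta hn$, their expected number is at least $\eta N_d$, so the bound (2) applies.

Lemma 4.2 therefore holds with two changes: (a) counts only eligible players, and the term $\eta n$ in (c) becomes $\eta hn$. Members of $P_h$ are always eligible, and $|T|\le hn$ at every level. Summing over the levels, we find that $O(\eta Ln)$ members of $P_h$ retire, that $|F|\le Lhn/\beta$, and that

$$\sum_{p\in P_h\text{ active}}(\mathrm{lost}_p-\eta LD_p)_+=O(\eta L)\,hn.$$

For the additional sample, Lemma 3.1 with $H=1/\eta$ and $\theta=1/4$ has additive error $24|F|/(\eta N)\le h/2$. So this step retires no member of $P_h$, and every remaining player has $\lambda_p(y)\le4h$. Lemma 5.1 now applies with $B=4hn$. By (6),

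$$\sum_{p\in P_h\text{ active}}\big(\mathrm{err}_p(y^h)-(1+\eta L)D_p\big)_+=O(\eta L)\,hn .$$

Markov's inequality gives the first claim.

In a batch of draws, a player is chosen $N_d/n\le2N/(md)$ times in expectation. Each time he makes at most $md/(\eta n)$ probes. The other costs are as in Section 5.2. ∎

### 6.2 Choosing among the thresholds

A player compares two candidate rows as in procedure RSELECT of [1]. He probes $\eta^{-4}$ random coordinates on which they differ, and keeps the candidate that errs less often there.

Suppose that the candidates have $a$ and $b$ errors. They differ on at most $a+b$ coordinates. By Hoeffding's inequality, w.h.p. the sample estimates $a-b$ to within $\eta(a+b)/3$. The winner then has at most $(1+\eta)\min(a,b)$ errors.

**Proof of Theorem 1.3:** Start with an arbitrary $y$ and repeat the following $L$ times. Compute $y^h$ for $h=1,2,4,\dots,2^{\lceil\log m\rceil}$. Each player starts with his row of $y$ and compares his current candidate with his row of each $y^h$ in turn. The final winners form the new $y$. There are at most $L^2$ runs of the procedure of Section 6.1, so the expected cost is as claimed.

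Fix $M$. Over all the runs, Lemma 6.1 has $O(\eta L^3n/\varepsilon)\le\varepsilon n$ exceptions. Let $p$ be any other player, and suppose that he has $a\ge1$ errors before an iteration. Take $h$ with $a\le h<2a$. After the iteration, the number of his errors is at most

$$(1+\eta)^L\big((1+\eta L)D_p+\varepsilon a/10\big)\le(1+\varepsilon/4)D_p+\varepsilon a/5 .$$

If $a=0$, he still has no errors. After $L$ iterations, therefore,

$$\mathrm{err}_p(w)\le\frac{1+\varepsilon/4}{1-\varepsilon/5}\,D_p+\Big(\frac\varepsilon5\Big)^Lm\le\Big(1+\frac{3\varepsilon}5\Big)D_p+\frac\varepsilon5 .$$

This is at most $(1+\varepsilon)D_p$ if $D_p\ge1$, and it forces $\mathrm{err}_p(w)=0$ if $D_p=0$. ∎

## 7 Lower bounds

### 7.1 Every star is an obstacle

**Proof of Theorem 1.2:** Take a star of size $k$. By a *line* we mean a row if it is a row star, and a column otherwise. Give each of the $n$ lines an independent uniform index $i\in\{1,\dots,k\}$, and with it the $i$th label of the star. Divide the other side of the matrix into $k$ fixed nonempty groups of size at most $2n/k$, and give group $i$ the $i$th label. A line of index $i$ shows the grades $\sigma$ of the star everywhere except in group $i$.

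Call a line *open* if fewer than $k/2$ groups have been probed in it and its index is not among them. A probe of an open line finds its index with probability at most $2/k$. At most $2/k$ lines per probe can be closed by reaching $k/2$ groups. So the expected number of lines that are not open at the end is at most $(4/k)(nk/1000)=n/250$. Given the execution, the indices of the open lines are independent, and each is uniform over the unprobed groups.

For a row star, each open player is incorrect with probability at least $1/2$, and we are done.

For a column star, Markov's inequality shows that with probability at least $0.89$ there are at most $nk/100$ probes and at least $n/2$ open columns. In that case at most $k/25$ groups, containing at most $0.08n$ players, have been probed in more than $n/4$ columns. Every other player has at least $n/4\ge k/4$ open columns in which his group is unprobed. His grades there are independent, and none of them takes a given value with probability above $1-1/k$. So he is correct with probability at most $e^{-1/4}$. The expected number of incorrect players is at least $0.89\cdot0.92\cdot(1-e^{-1/4})\,n>n/6$. ∎

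### 7.2 Outsiders can force polynomial worst-case cost

In the following model, a secret seed assigns a few objects to each small group of players. The members of the group deviate from a public background only on these objects. Outsiders deviate at random on the other objects, at exactly the rate that hides the seed.

**The model.** Let $q$ be a large power of two, and let $n=m=q^5$. A player is a pair $p=(g,i)\in[q^4]\times\mathbb Z_q$, and $g$ is his *group*. Let $\pi_a:O\to[q^4]\times\mathbb Z_q$ be a family of functions with uniform, pairwise independent values, indexed by a seed $a$ of $O(\log n)$ bits. Object $j$ *belongs to* group $g$ if the first coordinate of $\pi_a(j)$ is $g$.

Labels have the form $u=(p,a,b)$ and $x=(j,a',b')$, where $b,b'\subseteq\mathbb Z_q$ have size at most $\log n$. Thus $\ell=O(\log^2n)$. The two labels *clash* if $a\ne a'$, or if $a=a'$, $j$ belongs to the group of $p$, and $b\ne b'$. Given tables of bits $A(p,j)$ and $A'(u,x)$, define

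$$f(u,x)=\begin{cases}A'(u,x)&\text{if $u$ and $x$ clash,}\\ 1-A(p,j)&\text{if they do not, and }\pi_a(j)=(g,r)\text{ with }i+r\in b,\\ A(p,j)&\text{otherwise.}\end{cases}$$

**Lemma 7.1** *For some choice of $A$ and $A'$, the star number of $f$ is $O(\ell^3)$.*

**Proof:** Choose all the bits independently and uniformly. Each value of $f$ is one of these bits or its complement. There are at most $2^{2k\ell}$ ordered $k\times k$ submatrices, and $\sum_{k\ge2}2^{2k\ell}\,2^{1-4k\ell}<1$. So we may fix the bits such that, whenever the off-diagonal entries of a $k\times k$ submatrix are all equal, they involve fewer than $4k\ell$ distinct bits.

Consider a $k\times k$ identity or complemented identity submatrix. Its row labels are distinct, and so are its column labels. Suppose that $k'\ge2$ of its rows share the pair $(p,a)$, and restrict it to these rows and the matching columns. If a column had two entries without a clash, it would have seed $a$ and its object would not belong to the group of $p$. The column would then be constant, which is impossible. So at least $k'(k'-2)$ off-diagonal entries clash. They involve distinct bits, and hence $k'\le5\ell$. In the same way, at most $5\ell$ columns share a pair $(j,a')$.

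If no seed occurs in more than half of the rows, then at least $k(k/2-1)$ off-diagonal entries clash, and $k=O(\ell)$. Otherwise, the rows with the most common seed contain at least $k(k-1)/2$ off-diagonal entries. Each bit is involved in at most $25\ell^2$ of these, so $k=O(\ell^3)$. ∎

**Proof of Theorem 1.4:** Let $\rho=1/q$. Choose the seed $a$ uniformly. For each group $g$, choose $b_g\subseteq\mathbb Z_q$ by including each element independently with probability $\rho$. With probability $1-o(1)$, all these sets have size at most $\log n$. Give the seed $a$ and the set $b_g$ to the players of group $g$ and to the objects that belong to it. No two of these labels clash. Let $M$ be the resulting $f$-matrix.

Call $(p,j)$ a *home entry* if $j$ belongs to the group of $p$, and a *mark* if $v(p,j)\ne A(p,j)$. Each player is independently an insider or an outsider, with equal probability. An insider has his row of $M$, so his marks are the home entries with $i+r\in b_g$. An outsider has no marks on his home entries, and each of his other entries is a mark independently with probability $\rho$. This description of $v$ makes sense whatever the sizes of the $b_g$. Call it World 1. We compare it with two other distributions.

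- In World 2, the home entries of insiders are marks independently with probability $\rho$. Everything else is as in World 1.
- In World 3, insiders have no marks, and all entries of outsiders are marks independently with probability $\rho$. Here the execution is independent of $a$.

Let $t_0=q^{1/4}=n^{1/20}$ be the bound on the number of probes per player. We may assume that no probe is repeated. We claim that the joint distributions of $a$ and the execution in the three worlds are within total variation distance $o(1)$.

Couple Worlds 2 and 3 one answer at a time, with the same seed and the same coins of the algorithm. Given $a$, the rows are independent in both worlds. So the distribution of an answer depends only on the earlier answers of the same player. There are three cases.

- None of his probes so far, including the current one, is a home entry. Then the two distributions are equal.
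- Otherwise, if he has seen no mark, then in both worlds he is an insider with conditional probability $\frac12\pm O(t_0\rho)$. In both, the next answer is a mark with probability $\rho/2\pm O(t_0\rho^2)$.
- In the remaining case, both probabilities of a mark are at most $\rho$.

In World 3, a player sees a mark with probability at most $t_0\rho$. Given the whole execution, he has probed a home entry with probability at most $t_0/q^4$. Summing the discrepancies along the execution in World 3, the coupling fails with probability at most

$$n\cdot\frac{t_0}{q^4}\cdot\big(t_0\cdot O(t_0\rho^2)+t_0\rho\cdot t_0\rho\big)=O(t_0^3/q)=o(1).$$

Next, the indicators of $i+r\in b_g$ for a single object are independent over $i$. So Worlds 1 and 2 behave identically until some group probes two objects that belong to it. In World 3, pairwise independence bounds the probability of this event by $q^4(qt_0)^2/q^8=o(1)$. Its probability is therefore $o(1)$ in World 2 as well. This proves the claim.

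Call a player *lucky* if his output differs from $A$, and the first difference is at a home entry. In World 3 the expected number of lucky players is at most $n/q^4$. By the claim, it is $o(n)$ in World 1. An insider who has a mark must be lucky in order to be correct.

Finally, $b_g$ is nonempty with probability at least $1-1/e$. Given an element $r_0\in b_g$, insider $(g,i)$ has a mark if some $j$ satisfies $\pi_a(j)=(g,r_0-i)$. By pairwise independence, this happens with probability at least $1-\binom n2/n^2\ge1/2$. So the expected number of incorrect insiders is at least $\big(\frac14(1-1/e)-o(1)\big)n>n/7$. This remains true after conditioning on $|b_g|\le\log n$ for all $g$. Every insider has $D_p=0$, and the theorem follows. ∎
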